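# Sharp path-norm exponents for multi-view feature learning via one-hidden-layer neural networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** Okuno, Hada and Shimodaira (2018) proved that inner products of one-hidden-layer ReLU or sigmoid networks uniformly approximate any continuous positive-definite kernel of continuous latent maps. We determine how large the weights must be. Under the original assumptions, we bound the path norm through a modulus of continuity. For Hölder kernels and maps of arbitrary orders, we find the exact worst-case exponent of the path norm. The upper and lower bounds agree up to constants, except for a logarithmic gap on the boundaries between regimes. In the Hölder setting with sigmoid activation, the same networks can have a width exponent arbitrarily close to the best possible under a polynomial norm bound.

## 1 Introduction to the representation problem

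In **multi-view feature learning**, each view $d\in\{1,\dots,D\}$ has a neural network (NN) $f^{(d)}_\psi$. It maps a **data vector** in $\mathcal X_d=[-M,M]^{p_d}$ to a **feature vector** in $\mathbb R^K$, and feature vectors are compared by their inner product.

Probabilistic Multi-view Graph Embedding (PMvGE) is justified by Theorem 1 of Okuno et al. (2018). Let $\mathcal Y=[-M',M']^{K_*}$, let $f_*^{(d)}:\mathcal X_d\to\mathcal Y$ be continuous **latent maps**, and let $g_*$ be a continuous symmetric positive-definite (PD) kernel on $\mathcal Y$. For each $\varepsilon>0$, that theorem provides NNs with enough hidden units and outputs such that

$$\Big|g_*\big(f_*^{(d)}(x),f_*^{(e)}(x')\big)-\big\langle f_\psi^{(d)}(x),f_\psi^{(e)}(x')\big\rangle\Big|<\varepsilon\quad\text{for all }d,e,\ x\in\mathcal X_d,\ x'\in\mathcal X_e.\tag{1}$$

Three **questions** remain. (i) How large are the weights, which regularized training restricts? (ii) Is the cost due to the kernel or to the latent maps? (iii) Do small weights require extra hidden units?

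Our contributions are as follows.

1. We bound the weights in (1) with no additional assumption (Theorem 1).
2. Under Hölder conditions, we obtain one exponent for the kernel and one for the latent map. The larger of the two, truncated at zero, is the exact worst-case exponent (Theorems 2 and 3).
3. Under the same conditions, sigmoid NNs attain this exponent with nearly the fewest hidden units possible at polynomial norm (Theorem 4).

Proofs are given in the Supplement.

## 2 Networks and their path norm

An NN with $T$ hidden units and its **path norm** are

$$f_\psi(x)=\sum_{t=1}^T a_t\,\sigma(b_t^\top x+c_t),\qquad R(f_\psi)=\sum_{t=1}^T\|a_t\|\,\|b_t\|.$$

Here $a_t\in\mathbb R^K$, $b_t\in\mathbb R^p$, norms are Euclidean, and $\sigma$ is ReLU or the logistic sigmoid. For ReLU, $R$ is the infimum of the weight decay penalty $\frac12\sum_t(\|a_t\|^2+\|b_t\|^2)$ over rescalings of the units (Neyshabur et al., 2015; Shenouda et al., 2024). Every NN is $R$-Lipschitz.

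For each view, put

$$\kappa_d=\frac{p_d+3}{2},\qquad \omega_d(\delta)=\sup_{\|x-x'\|\le\delta,\ y\in\mathcal Y}\big|g_*(f_*^{(d)}(x),y)-g_*(f_*^{(d)}(x'),y)\big|.$$

For $s=k+\theta$ with integer $k\ge0$ and $0<\theta\le1$, we write $C^s$ for $C^{k,\theta}$. Thus $C^1$ means Lipschitz. Some results use the following condition, where $s,\beta_d,L>0$ are arbitrary.

**(H)** $\|g_*(\cdot,y)\|_{C^s}\le L$ for all $y\in\mathcal Y$, and every coordinate of $f_*^{(d)}$ has $C^{\beta_d}$ norm at most $L$.

The constants $C,c>0$ for view $d$, including those in $\lesssim$ and $\asymp$, may depend on $p_d,\beta_d,s,L,K_*,M,M'$. They do not depend on $\varepsilon$, $\delta$, $D$ or the other views. We drop the index $d$ when one view is considered.

## 3 Comparison

(IP): treats inner products of NNs. (Size): bounds the network size. (Norm): bounds the weight norm. (Low): shows that the norm exponent is optimal.

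| | (IP) | (Size) | (Norm) | (Low) |
|---|:-:|:-:|:-:|:-:|
| Okuno et al. (2018) | ✓ | | | |
| Okuno et al. (2019) | ✓ | ✓ | | |
| Li et al. (2026) | ✓ | ✓ | | |
| Yang and Zhou (2023) | | ✓ | ✓ | ✓ |
| **This paper** | ✓ | ✓ | ✓ | ✓ |

**Inner product models.** Okuno et al. (2019) give rates in $K$ and in the number of weights, assuming continuous differentiability and uniform bounds on Mercer eigenfunctions. That paper and Kim et al. (2019) also enlarge the model to reach non-PD kernels. Li et al. (2026) bound the depth, width and output dimension of two deep ReLU encoders for Hölder scores. These results do not determine the necessary size of the weights.

**Scalar networks.** The closest work is Yang and Zhou (2023), which extends Bach (2017). For $\beta<\kappa$, it approximates a scalar $C^\beta$ function by a ReLU NN of norm $O(\varepsilon^{1-\kappa/\beta})$. That exponent is optimal; see also arXiv:2612.20642. Applying this rate to the feature map of the kernel does not give our result. For $s,\beta\le1$, the composed feature map is in general only $C^{s\beta/2}$. Even a Hilbert-valued version of the scalar rate would give $\varepsilon^{1-2\kappa/(s\beta)}$, the **square** of our bound.

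**Width.** Mhaskar (1996) gives the width exponent $p/\beta$ for scalar functions and smooth activations. Lower bounds for radial functions based on general ridge functions have $p-1$ in place of $p$ (Konovalov et al., 2008; Chui et al., 2019). Our radial examples reach $p$ under a polynomial norm bound.

**Borrowed tools.** Lemma 2 is a Hilbert-valued form of the ridgelet and Radon argument (Candès, 1999; Ongie et al., 2020; Mao et al., 2024). Fu and Wang (2026) use a related deconvolution for sigmoids. Lemma 3(a) is Maurey's sampling argument (see Barron, 1993). Inequality (5) and the bound on $K$ follow the power function method (Wendland, 2005). Radial functions were used as hard targets by Eldan and Shamir (2016) and Ongie et al. (2020).

## 4 Representation power of PMvGE with norm-bounded NN

**Theorem 1.** Let $f_*^{(d)}$ be continuous, and let $g_*$ be continuous and PD, scaled so that $|g_*|\le1$. Let $0<\varepsilon\le1/2$, and choose $\delta_d\in(0,1]$ with $\omega_d(\delta_d)\le\varepsilon/100$. Put

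$$R_d=1+\varepsilon^{1/2}\delta_d^{-\kappa_d}.$$

For either activation, there are NNs satisfying (1) whose path norms and numbers of hidden units obey

$$R(f^{(d)}_\psi)\le CR_d,\qquad T_d\le C(R_d/\varepsilon)^2\log(R_d/\varepsilon).\tag{2}$$

Here $C$ depends only on $p_d,M$, and $K$ depends only on $g_*,\varepsilon$.

Uniform continuity always supplies such $\delta_d$, so Theorem 1 contains the original theorem.

To separate the roles of $g_*$ and $f_*^{(d)}$, let $\bar\beta_d=\min\{\beta_d,1\}$ and

$$\rho_d=\max\Big\{0,\ \ \frac{\kappa_d}{\beta_d}-1,\ \ \frac{\kappa_d}{s\bar\beta_d}-\frac12\Big\}.\tag{3}$$

**Theorem 2.** Assume (H), and let $0<\varepsilon\le1/2$. For either activation, there are NNs satisfying (1) and (2) with $K\le C\varepsilon^{-K_*/s}$ and

$$R_d=\begin{cases}\varepsilon^{-\rho_d}&\text{if exactly one entry attains the maximum in (3)},\\[2pt] \varepsilon^{-\rho_d}\,\big(1+\log(1/\varepsilon)\big)^{2+\kappa_d/\beta_d}&\text{otherwise.}\end{cases}$$

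The proof has two ingredients. First, a feature error may be as large as $\sqrt\varepsilon$ if it is almost orthogonal to all true features. Second, each frequency band of the kernel is composed with its own smoothed copy of the latent map.

## 5 The exponents cannot be improved

Consider one view, and write $h(x,x')=g_*(f_*(x),f_*(x'))$. Call an NN $F$ an **$\varepsilon$-fit** if, for some real function $o$,

$$|h(x,x')-\langle F(x),F(x')\rangle-o(x)-o(x')|\le\varepsilon\quad\text{for all }x,x'.$$

Each NN in (1) is an $\varepsilon$-fit for its own view. The free function $o$ also covers the scale parameters $\alpha^{(d,d)}$ of PMvGE and the shifts of Okuno et al. (2019).

**Theorem 3.** The following hold for either activation, with no restriction on $K$ or $T$.

(a) For $0<\varepsilon\le1/2$ and $0<\delta\le c$, there is a pair $(f_*,g_*)$ as in Theorem 1, with $\omega(\delta)\le\varepsilon/100$, whose $\varepsilon$-fits all have $R\ge c\,\varepsilon^{1/2}\delta^{-\kappa}$.

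(b) For all $p,K_*\ge1$, all $s,\beta,L>0$ and all sufficiently small $\varepsilon$, there is a pair satisfying (H) whose $\varepsilon$-fits all have $R\ge c\,\varepsilon^{-\rho}$.

(c) Let $M=M'=K_*=1$, $f_*(x)=\|x\|^2/p$ and $g_*(y,y')=e^{-|y-y'|}$. As $\varepsilon\to0$, the infimum of $R$ over $\varepsilon$-fits is $\asymp\varepsilon^{-(p+2)/2}$.

The pairs in (a) and (b) may depend on $\varepsilon$. Part (c) gives one fixed pair that attains the order of Theorem 1 at every small accuracy.

The exponent (3) does not involve $K_*$, so a low latent dimension does not improve it. For Lipschitz latent maps, the kernel determines the exponent when $s<(p+3)/(p+2)$. For all larger $s$, the exponent stays at $(p+1)/2$.

## 6 Small weights need almost no extra sigmoid units

Put $\gamma_d=\min\{\beta_d,\ s\bar\beta_d\}$.

**Theorem 4.** Fix $\eta>0$.

(a) For the sigmoid, the NNs of Theorem 2 can be chosen with the same bounds on $K$ and on the path norm, and with the width bound replaced by $T_d\le C\varepsilon^{-p_d/\gamma_d-\eta}$. Constants now depend also on $\eta$.

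(b) Fix $Q>0$, either activation, and parameters as in Theorem 3(b). For all sufficiently small $\varepsilon$, there is a pair satisfying (H) such that every $\varepsilon$-fit with $R\le\varepsilon^{-Q}$ has $T\ge\varepsilon^{-p/\gamma+\eta}$.

## 7 Conclusion

We added weight bounds to the representation theorem of PMvGE, and found the exact worst-case path-norm exponent for one hidden layer under (H). A logarithmic gap remains when the maximum in (3) is tied. We do not claim that the bound on $K$, or the upper bound on ReLU width, is optimal.

# Supplement

## A From Hilbert-valued maps to NNs

Let $H$ be the reproducing kernel Hilbert space of $g_*$, and let $\Phi(y)=g_*(\cdot,y)$. Then $\Phi$ is continuous and $g_*(y,y')=\langle\Phi(y),\Phi(y')\rangle$. Define the seminorm

$$[v]=\sup_{y\in\mathcal Y}|\langle v,\Phi(y)\rangle|,\qquad\text{so that }[v]\le C\|v\|.$$

We allow NNs to have output weights in $H$.

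**Lemma 1.** Let $V\subset H$ be a $K$-dimensional subspace within distance $\sqrt\varepsilon/4$ of every $\Phi(y)$, $y\in\mathcal Y$. Suppose that $H$-valued NNs $F^{(d)}$ have residuals $E^{(d)}=\Phi\circ f_*^{(d)}-F^{(d)}$ with $[E^{(d)}]\le\varepsilon/4$ and $\|E^{(d)}\|\le\sqrt\varepsilon/4$ on $\mathcal X_d$. Then their orthogonal projections onto $V\cong\mathbb R^K$ satisfy (1), with no increase of width or path norm.

*Proof.* Expanding $\langle F^{(d)}(x),F^{(e)}(x')\rangle$ shows that it differs from the target by at most $\varepsilon/4+\varepsilon/4+\varepsilon/16$. The component of $F^{(d)}(x)$ orthogonal to $V$ has norm at most $\sqrt\varepsilon/2$, so projection changes the inner product by at most $\varepsilon/4$. The total is $13\varepsilon/16$. Projection only shortens the output weights. ∎

Fix an integer $q>\kappa$, on which constants may depend. For $\nu\ge1$, call $G\in C^\infty(\mathbb R^p;H)$ an **$(A,\nu)$-piece** if $\|\partial^\alpha G\|\le A\nu^{|\alpha|}$ for all $|\alpha|\le q$. Define

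$$\sigma_0(z)=\begin{cases}\sigma(z+1)-2\sigma(z)+\sigma(z-1)&\text{(ReLU)},\\ \sigma(z+\tfrac12)-\sigma(z-\tfrac12)&\text{(sigmoid).}\end{cases}$$

This function is integrable, bounded by 1 and 1-Lipschitz. With $\hat u(\xi)=\int u(x)e^{-i\xi^\top x}dx$, its Fourier transform is, respectively,

$$\Big(\frac{\sin(\xi/2)}{\xi/2}\Big)^2\qquad\text{or}\qquad\frac{\pi\xi}{\sinh\pi\xi}\cdot\frac{\sin(\xi/2)}{\xi/2}.$$

Both are smooth and positive on $[-2,2]$. Let $\mathbb S$ be the unit sphere of $\mathbb R^p$ with surface measure, which is counting measure if $p=1$.

**Lemma 2.** On $\mathcal X$, every $(A,\nu)$-piece has a representation

$$G(x)=\sum_{n\in\{1,2,4,\dots\}}\int_{\mathbb S}\int_{\mathbb R}a_n(w,z)\,\frac{\sigma_0(n(w^\top x-z))}{n}\,dz\,dw,\qquad \|a_n\|_{L^1}\lesssim A\,n^\kappa\min\{1,(\nu/n)^q\}.$$

*Proof.* Multiply $G$ by a fixed smooth compactly supported cutoff equal to 1 on $\mathcal X$. This changes $A$ by a constant factor. Take a smooth even dyadic partition of unity $\sum_n\chi_n=1$ on $\mathbb R$, with $|\chi_n|+|\chi_n'|\le C$. Here $\chi_n$ is supported in $|\tau|\le2n$, and also in $|\tau|\ge n/2$ when $n\ge2$. Set

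$$\Gamma_n(w,\tau)=\frac{n^2|\tau|^{p-1}\chi_n(\tau)}{2(2\pi)^p\,\hat\sigma_0(\tau/n)}\,\hat G(\tau w),\qquad a_n(w,z)=\int_{\mathbb R}\Gamma_n(w,\tau)e^{i\tau z}d\tau.$$

Conjugate symmetry in $\tau$ makes $a_n$ take values in the real space $H$. We have

$$\int e^{i\tau z}n^{-1}\sigma_0(n(t-z))\,dz=n^{-2}\hat\sigma_0(\tau/n)e^{i\tau t}.$$

By Fubini's theorem and polar coordinates, the $n$-th term of the representation is therefore $(2\pi)^{-p}\int\chi_n(\|\xi\|)\hat G(\xi)e^{i\xi^\top x}d\xi$. These terms sum to $G(x)$.

The Cauchy–Schwarz inequality and Plancherel's theorem, which holds for Hilbert-valued functions, give

$$\|a_n\|_{L^1}^2\lesssim\iint(1+z^2)\|a_n\|^2\,dz\,dw\lesssim\iint\big(\|\Gamma_n\|^2+\|\partial_\tau\Gamma_n\|^2\big)\,d\tau\,dw.$$

For $n=1$ this is $O(A^2)$, because $\hat G$ and $\nabla\hat G$ are $O(A)$ and $|\tau|^{p-1}$ is locally Lipschitz. For $n\ge2$, the scalar factor in $\Gamma_n$ and its derivative are $O(n^{p+1})$. The last integral is then

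$$\lesssim n^{2p+2-(p-1)}\int_{\|\xi\|\ge n/2}\big(\|\hat G\|^2+\|\nabla\hat G\|^2\big)d\xi\lesssim n^{2\kappa}A^2\min\{1,(\nu/n)^{2q}\}.$$

The final step applies Plancherel's theorem to $G$, to $x_iG$, and to their derivatives of order $q$. ∎

**Lemma 3.** Let $G$ be a finite sum of $(A_i,\nu_i)$-pieces. Put $R_0=\sum_iA_i\nu_i^\kappa$ and $\nu_*=\max_i\nu_i$.

(a) For each integer $N\ge1$, some NN with at most $3N$ units and path norm $O(R_0)$ approximates $G$ on $\mathcal X$ within $CR_0\sqrt{\log(2N)/N}$.

(b) For each $\lambda\ge1$, some sigmoid NN with $O(\lambda^{2p+1}\nu_*^p)$ units and path norm $O(R_0)$ approximates $G$ on $\mathcal X$ within $CR_0\lambda^{\kappa-q}$.

*Proof.* Add the representations from Lemma 2. The resulting coefficients satisfy

$$R_1:=\sum_n\|a_n\|_{L^1}\lesssim R_0,\qquad\sum_{n>\lambda\nu_*}\|a_n\|_{L^1}\lesssim R_0\lambda^{\kappa-q}.$$

We may assume $R_1>0$.

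(a) Draw $(n,w,z)$ with density $\|a_n(w,z)\|/R_1$. The random function

$$x\mapsto R_1\frac{a_n(w,z)}{\|a_n(w,z)\|}\cdot\frac{\sigma_0(n(w^\top x-z))}{n}$$

has mean $G$, is bounded by $R_1$, and is $R_1$-Lipschitz. It is an NN with at most three units and path norm at most $4R_1$.

Average $N$ independent copies. At a fixed $x$, the expected error is at most $R_1/\sqrt N$. By McDiarmid's inequality, the error exceeds $(1+t)R_1/\sqrt N$ with probability at most $e^{-t^2/2}$. Take a union bound over an $N^{-1/2}$-net of $\mathcal X$ with $O(N^{p/2})$ points. The Lipschitz bound extends the estimate to all of $\mathcal X$.

(b) Discard the terms with $n>\lambda\nu_*$ or $|z|>M\sqrt p+\lambda$. Since $\sigma_0$ decays exponentially, the error is $O(R_0\lambda^{\kappa-q})$.

For each remaining $n$, divide $\mathbb R^{p+1}$ into cubes of side $1/(\lambda n)$. On each cube, replace $(w,z)\mapsto\sigma_0(n(w^\top x-z))$ by its tensor Lagrange interpolant of degree $q-1$. The derivatives of order $q$ are $O(n^q)$, so the error is $O(\lambda^{-q})$ uniformly in $x\in\mathcal X$.

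The interpolation coefficients do not depend on $x$ and have bounded absolute sum, and all nodes used have $\|w\|\le C$. Integration against $a_n$ therefore yields an NN of path norm $O(R_1)$. Only $O(\lambda(\lambda n)^p)$ cubes meet the retained part of $\mathbb S\times\mathbb R$. Summing over dyadic $n\le\lambda\nu_*$ gives the width. ∎

By Lemmas 1 and 3, it remains to find $V$ and, for each view, a sum of pieces $G$ with $R_0\lesssim R_d$ and

$$[\Phi\circ f_*-G]\le\varepsilon/5,\qquad\|\Phi\circ f_*-G\|\le\sqrt\varepsilon/5\quad\text{on }\mathcal X.\tag{4}$$

Indeed, approximating $G$ within $c\varepsilon$ by Lemma 3(a) then gives (1) and (2).

## B Upper bounds

### B.1 Proof of Theorem 1

Let $V$ be the span of a finite $\sqrt\varepsilon/4$-net of the compact set $\Phi(\mathcal Y)$.

Fix a view. Extend $\Psi=\Phi\circ f_*$ to $\mathbb R^p$ by nearest-point projection onto $\mathcal X$. For $\|x-x'\|\le t$,

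$$[\Psi(x)-\Psi(x')]\le\omega(t),\qquad\|\Psi(x)-\Psi(x')\|^2\le2\omega(t).$$

The second bound follows by pairing the difference with $\Psi(x)$ and with $\Psi(x')$. Convexity of $\mathcal X$ gives $\omega(2^i\delta)\le2^i\omega(\delta)$.

Fix a smooth probability density supported in the unit ball, and let $\Psi_i$ be the mollification of $\Psi$ at radius $2^i\delta$. Since $\omega(\delta)\le\varepsilon/100$, the map $G=\Psi_0$ satisfies (4).

Let $I$ be the largest integer with $2^I\delta\le1$, and write $G=\Psi_I+\sum_{i=1}^I(\Psi_{i-1}-\Psi_i)$. The first term is a $(C,1)$-piece. The convolution kernel of $\Psi_{i-1}-\Psi_i$ and all its derivatives have integral zero, so we may subtract $\Psi(x)$ inside the convolution. This shows that the difference is a $(C\sqrt{2^i\varepsilon},(2^i\delta)^{-1})$-piece. Hence

$$R_0\lesssim1+\sqrt\varepsilon\,\delta^{-\kappa}\sum_{i\ge1}2^{i(1/2-\kappa)}\lesssim1+\sqrt\varepsilon\,\delta^{-\kappa}.\qquad∎$$

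### B.2 Proof of Theorem 2

**Step 1: extension and choice of $V$.** Higher-order reflection across the faces of a cube, followed by a cutoff, gives a bounded linear extension operator from $C^s$ of the cube to $C^s$ of the whole space (Hestenes, 1941). Each extended value is a finite linear combination of original values, with coefficients of bounded absolute sum.

Extend $f_*$ in this way in $C^\beta$, and extend $\Phi$ by the formula used for $C^s$. The extended $\Phi$ is bounded and continuous, and $\|\langle\Phi(\cdot),\Phi(y')\rangle\|_{C^s(\mathbb R^{K_*})}\le C$ for $y'\in\mathcal Y$. Also, $|\langle v,\Phi(y)\rangle|\le C[v]$ for all $y\in\mathbb R^{K_*}$. Thus, for any finite signed measure $\mu$,

$$v=\int\Phi\,d\mu\quad\Longrightarrow\quad\|v\|^2=\int\langle v,\Phi\rangle\,d\mu\le C\|\mu\|_{\rm TV}\,[v].\tag{5}$$

Interpolate $\Phi$ on $\mathcal Y$ by piecewise tensor Lagrange polynomials of degree $\lceil s\rceil$ and mesh $t$. The scalar error estimate shows that the residual has seminorm $O(t^s)$. By (5), its norm is $O(t^{s/2})$. Take $t\asymp\varepsilon^{1/s}$ small enough, and let $V$ be the span of the values of $\Phi$ at the nodes. This $V$ is admissible in Lemma 1, and $K\lesssim\varepsilon^{-K_*/s}$.

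**Step 2: frequency bands.** Fix an even real Schwartz function whose Fourier transform equals 1 near the origin. Let $S_n$ be convolution with its mass-preserving dilation to scale $1/n$. For $u$ in a bounded subset of $C^\theta$ and $n\ge1$, Taylor's formula and the vanishing moments give

$$|u-S_nu|\lesssim n^{-\theta},\qquad|\partial^\alpha(S_{2n}-S_n)u|\lesssim n^{|\alpha|-\theta},\qquad|\partial^\alpha S_nu|\lesssim n^{|\alpha|-\min\{\theta,1\}},\tag{6}$$

where the last estimate is for $|\alpha|\ge1$.

Put $f_n=S_nf_*$ and $m_j=2^j$. Let $\Phi_0=S_1\Phi$, and $\Phi_j=(S_{m_j}-S_{m_{j-1}})\Phi$ for $j\ge1$. Apply (6) to $\langle\Phi(\cdot),\Phi(y')\rangle$, and then use (5). We obtain

$$[\partial^\alpha\Phi_j]\lesssim m_j^{|\alpha|-s},\qquad\|\partial^\alpha\Phi_j\|\lesssim m_j^{|\alpha|-s/2},\tag{7}$$

$$[\Phi-S_m\Phi]\lesssim m^{-s},\qquad\|\Phi-S_m\Phi\|\lesssim m^{-s/2}.\tag{8}$$

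**Step 3: construction.** It suffices to prove (4) with $C\varepsilon$ and $C\sqrt\varepsilon$ on the right, since we can then replace $\varepsilon$ by a small constant multiple of it. Write

$$\rho_f=\frac\kappa\beta-1,\qquad\rho_g=\frac\kappa{s\bar\beta}-\frac12,\qquad\rho'=\frac\kappa{s\beta}-\frac12\le\rho_g,$$

$$\tau=s(\rho'-\rho_f)=1-\frac s2-(s-1)\rho_f.$$

Let $J$ be the least integer with $m_J^{-s}\le\varepsilon$, and put $\ell=J+1\asymp1+\log(1/\varepsilon)$. For $0\le j\le J$, define

$$Z=\sum_{i=0}^Jm_i^{\tau/(\rho_f+1)},\qquad\theta_j=\frac1\ell+\frac{m_j^{\tau/(\rho_f+1)}}Z,\qquad N_j=(\varepsilon\,m_j^{s-1}\theta_j)^{-1/\beta}.$$

Thus $\sum_j\theta_j=2$. Let $n_j$ be the least element of $\mathcal N_j=\{2^im_j^{1/\bar\beta}:i=0,1,\dots\}$ that is at least $N_j$. Our approximant is

$$G=\sum_{j=0}^J\Phi_j\circ f_{n_j}.$$

Its residual is

$$E=(\Phi-S_{m_J}\Phi)\circ f_*+\sum_j(\Phi_j\circ f_*-\Phi_j\circ f_{n_j}).$$

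By (6)–(8) and the mean value inequality,

$$[E]\lesssim\varepsilon+\sum_jm_j^{1-s}N_j^{-\beta}=3\varepsilon,\qquad\|E\|\lesssim\sqrt\varepsilon+\varepsilon\sum_jm_j^{s/2}\theta_j\lesssim\sqrt\varepsilon.$$

**Step 4: decomposition into pieces.** Fix $m=m_j$. By (7), $\Phi_j(y)=m^{-s/2}U(my)$, where $U$ and its derivatives up to order $q+1$ are bounded by $C$. For $n\in\mathcal N_j$ and $|\alpha|\ge1$, (6) gives

$$\|\partial^\alpha(mf_n)\|\lesssim mn^{|\alpha|-\bar\beta}\le n^{|\alpha|}.$$

By the chain rule, $\Phi_j\circ f_n$ is a $(Cm^{-s/2},n)$-piece. Moreover,

$$\Phi_j\circ f_{2n}-\Phi_j\circ f_n=m^{1-s/2}\int_0^1DU\big((1-t)mf_n+tmf_{2n}\big)(f_{2n}-f_n)\,dt.$$

By the chain and product rules and (6), this is a $(Cm^{1-s/2}n^{-\beta},n)$-piece. Telescoping from $m^{1/\bar\beta}$ to $n_j$ gives $R_0\lesssim\Sigma_1+\Sigma_2$, where

$$\Sigma_1=\sum_{j=0}^Jm_j^{s\rho_g},\qquad\Sigma_2=\sum_{j=0}^Jm_j^{1-s/2}\sum_{n\in\mathcal N_j,\ n<N_j}n^{\kappa-\beta}.$$

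Since $\theta_j\ge1/\ell$, we have $N_j^\beta\lesssim\ell\max\{\varepsilon^{-1},\varepsilon^{-1/s}\}$. The largest frequency therefore satisfies

$$\nu_*\lesssim\ell^{1/\beta}\varepsilon^{-1/\gamma}.\tag{9}$$

**Step 5: summation.** The sum $\Sigma_1$ is $O(1)$, $O(\ell)$ or $O(\varepsilon^{-\rho_g})$ according as $\rho_g$ is negative, zero or positive. For $\Sigma_2$ there are three cases.

- If $\rho_f<0$, then $\beta>\kappa\ge2$. The inner sum is $O(m_j^{\kappa-\beta})$, so $\Sigma_2\lesssim\Sigma_1$.
- If $\rho_f=0$, the inner sum is $O(\ell)$, so $\Sigma_2\lesssim\ell^2\varepsilon^{-(1/s-1/2)_+}$. Note that $1/s-1/2<\rho_g$. The bound is $O(\varepsilon^{-\rho_g})$ if $\rho_g>0$. Otherwise it is $O(\ell^2)$, and the maximum in (3) is tied.
- If $\rho_f>0$, the inner sum is $O(N_j^{\kappa-\beta})$, so
$$\Sigma_2\lesssim\varepsilon^{-\rho_f}\sum_jm_j^\tau\theta_j^{-\rho_f}\le\varepsilon^{-\rho_f}Z^{\rho_f+1}.$$
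This is $O(\varepsilon^{-\max\{\rho_f,\rho'\}})$ if $\rho'\ne\rho_f$. It is $O(\varepsilon^{-\rho_f}\ell^{\kappa/\beta})$ if $\rho'=\rho_f$, in which case $\rho_f\le\rho_g$.

When exactly one entry attains the maximum in (3), every logarithm above multiplies a power with exponent strictly less than $\rho$. Hence $R_0\lesssim\varepsilon^{-\rho}$. In all cases, $R_0\lesssim\varepsilon^{-\rho}\ell^{2+\kappa/\beta}$. ∎

### B.3 Proof of Theorem 4(a)

Use the same $G$ and $V$. Choose $q$ with $(q-\kappa)\eta/(4p+2)\ge\rho+2$, and apply Lemma 3(b) with $\lambda=C_1\varepsilon^{-\eta/(4p+2)}$. Since $R_0\lesssim\varepsilon^{-\rho-1}$, the error is at most the required $c\varepsilon$ when $C_1$ is large. By (9), the width is $O(\lambda^{2p+1}\nu_*^p)=O(\varepsilon^{-p/\gamma-\eta})$. Lemma 1 completes the proof. ∎

## C Lower bounds on the path norm

Let $k=p+3$ and $\alpha_i=(-1)^{k-i}\binom ki$, and write $\Delta_\delta U(r)=\sum_{i=0}^k\alpha_iU(r+i\delta)$. Let $\bar F(r)$ be the mean of $F$ over the sphere of radius $r$.

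**Lemma 4.** For every NN $F$ and $0<\delta\le1/(4k)$,

$$\int_{1/2}^{3/4}\|\Delta_\delta\bar F(r)\|\,dr\le C\delta^\kappa R(F),$$

where $C$ depends only on $p$.

*Proof.* On the unit ball, a unit with $b=\|b\|w$ equals an affine function plus $\int_{[-1,1]}(w^\top x-z)_+\,d\mu(z)$, where $\|\mu\|_{\rm TV}\le\|b\|$. This is clear for ReLU. For the sigmoid it follows from Taylor's formula and $\|\sigma''\|_{L^1}\le1$.

Affine functions have constant spherical means. Using $t_+=t+(-t)_+$ and symmetry, it suffices to treat the spherical mean $U_z(r)$ of $(w^\top x-z)_+$ for $0\le z\le1$.

We have $U_z(r)=0$ for $r\le z$. If $p=1$, then $U_z(r)=(r-z)_+/2$. If $p\ge2$ and $r>z$, the substitution $t=1-(1-z/r)\theta$ gives

$$\begin{aligned}U_z(r)&=c_p\int_{z/r}^1(rt-z)(1-t^2)^{\frac{p-3}2}dt\\&=c_p(r-z)^{\kappa-1}r^{2-\kappa}\int_0^1(1-\theta)\,\theta^{\frac{p-3}2}\big(2-(1-z/r)\theta\big)^{\frac{p-3}2}d\theta.\end{aligned}$$

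For $\max\{z,1/2\}\le r\le1$, the factor multiplying $(r-z)^{\kappa-1}$ has $r$-derivatives bounded uniformly in $z$. Hence $\Delta_\delta U_z(r)$ is

- zero for $r\le z-k\delta$;
- $O(\delta^{\kappa-1})$ for $z-k\delta<r<z+\delta$;
- $O(\delta^k(r-z)^{\kappa-1-k})$ for $r\ge z+\delta$.

Since $k>\kappa$, the integral of its absolute value is $O(\delta^\kappa)$. Summing over the units proves the lemma. ∎

### C.1 Proof of Theorem 3(a) and (c)

Suppose that $h(x,x')=h_{\rm rad}(\|x\|,\|x'\|)$, and let $F$ be an $\varepsilon$-fit. Combine the errors at $x=(r+it)w$ and $x'=(r+jt)w'$ with coefficients $\alpha_i\alpha_j$. The function $o$ cancels because $\sum_i\alpha_i=0$. Averaging over $w,w'\in\mathbb S$ gives

$$\|\Delta_t\bar F(r)\|^2\ge\sum_{i,j}\alpha_i\alpha_j\,h_{\rm rad}(r+it,r+jt)-4^k\varepsilon.\tag{10}$$

(a) Take

$$h(x,x')=2\varepsilon\cos\frac{\|x\|-\|x'\|}{200\delta}.$$

It arises from a scalar $f_*$ proportional to $\|x\|$ and a cosine kernel, which is PD. Moreover, $\omega(\delta)\le\varepsilon/100$. For $t=200\pi\delta$, the right side of (10) equals $4^k\varepsilon$. Lemma 4 gives the claim.

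(c) The upper bound follows from Theorem 1, since $\omega(\delta)\lesssim\delta$.

For the lower bound, the sum in (10) is the variance of $\sum_i\alpha_iX(y_i)$. Here $y_i=(r+it)^2/p$, and $X$ is the Ornstein–Uhlenbeck process with covariance $e^{-|y-y'|}$. Condition on $X(y_0),\dots,X(y_{k-1})$ and use the Markov property. For $r\ge1/2$ and $t\le1/(4k)$, the variance is at least

$$1-e^{-2(y_k-y_{k-1})}\ge t/p.$$

Take $t=2p\,4^k\varepsilon$. Lemma 4 gives $R\gtrsim\varepsilon^{1/2-\kappa}=\varepsilon^{-(p+2)/2}$. ∎

### C.2 Proof of Theorem 3(b)

Rescaling changes only constants, so assume $M=2$ and $M'=1$. Fix a smooth $\chi:\mathbb R\to[0,1]$ with $\chi=0$ on $(-\infty,1/4]$ and $\chi=1$ on $[1/2,\infty)$.

Let $f_*(x)=(\varphi(\|x\|),0,\dots,0)$, and let $g_*$ depend only on the first coordinates $y,y'$. For large $n$, consider three examples.

| | $\varphi(r)$ | $g_*(y,y')$ | $m$ | $A$ |
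|---|---|---|---|---|
| E1 | $c_0\big(n^{-\beta}\chi(r)\cos nr+\chi(r-1)\big)$ | $c_0yy'$ | | $c_0^3n^{-\beta}$ |
| E2 ($\beta\ge1$) | $c_0\chi(r)\,r$ | $A\cos(m(y-y'))$ | $n/c_0$ | $c_0m^{-s}$ |
| E3 ($\beta<1$) | $m^{-1}\chi(r)\cos nr$ | $A\cos(m(y-y'))$ | $n^\beta/c_0$ | $c_0m^{-s}$ |

The kernels are PD. For a small $c_0>0$ independent of $n$, each example maps into $\mathcal Y$ and satisfies (H).

In E1, choose $x_1$ with $3/2\le\|x_1\|\le2$ and $\cos(n\|x_1\|)=0$. In E2 and E3, choose $x_1$ in the unit ball with $m\varphi(\|x_1\|)=1$. Put

$$h_0(x,x')=h(x,x')-h(x,0)-h(0,x')+h(0,0).$$

Direct substitution shows that $|h_0(x,x_1)|\le4A$ on the unit ball, and that

$$h_0(x,x_1)=A\,P(n\|x\|)\qquad(1/2\le\|x\|\le1).$$

With $P_0(z)=\cos(z-1)-\cos z-\cos1+1$, the profile $P(z)$ is $\cos z$ in E1, $P_0(z)$ in E2, and $P_0(\cos z)$ in E3.

In each case, $P_1:=\frac1{2\pi}\int_0^{2\pi}P(z)e^{iz}dz\ne0$. This is immediate for E1 and E2. For E3,

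$$P_1=\frac{\sin1}{2\pi}\int_0^{2\pi}\sin(\cos z)\cos z\,dz>0.$$

Fix $\Lambda=\max\{4,8/|P_1|\}$ and choose $n$ so that $A=\Lambda\varepsilon$. Then

$$n\asymp\varepsilon^{-1/\beta}\ \text{ in E1},\qquad n\asymp\varepsilon^{-1/(s\bar\beta)}\ \text{ in E2 and E3}.\tag{11}$$

Let $F$ be an $\varepsilon$-fit with $T$ units. Put $F_0=F-F(0)$ and $v=F_0(x_1)$. The function $o$ again cancels, so

$$|h_0(x,x')-\langle F_0(x),F_0(x')\rangle|\le4\varepsilon.$$

Taking $x=x'=x_1$ shows that $\|v\|\asymp1$ in E1, and $\|v\|\lesssim\sqrt\varepsilon$ in E2 and E3.

The scalar NN $u=\langle F_0,v\rangle/A$ has at most $T+1$ units and satisfies

$$R(u)\le\frac{\|v\|R(F)}A,\qquad\sup_{\|x\|\le1}|u(x)|\le5,\qquad\sup_{1/2\le\|x\|\le1}|u(x)-P(n\|x\|)|\le\frac{|P_1|}2.\tag{12}$$

Since $P$ is $2\pi$-periodic, for $1/2\le r\le3/4$ we get

$$|\Delta_{\pi/n}\bar u(r)|\ge2^{k-1}\big(|P(nr)-P(nr+\pi)|-|P_1|\big).$$

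The mean of $|P(z)-P(z+\pi)|$ over a period is at least $2|P_1|$. Lemma 4 therefore gives $R(u)\gtrsim n^\kappa$ for large $n$, and so $R(F)\gtrsim\varepsilon n^\kappa/\|v\|$.

By (11), E1 forces $R(F)\gtrsim\varepsilon^{1-\kappa/\beta}$, while E2 or E3 forces $R(F)\gtrsim\varepsilon^{1/2-\kappa/(s\bar\beta)}$. In E1, the Lipschitz bound also gives $R(F)\ge\|v\|/2\gtrsim1$. Choose the example corresponding to the largest entry of (3). ∎

## D Lower bound on the width

Fix a nonzero, nonnegative $\zeta_0\in C_c^\infty((1/2,3/4))$, and put $\Omega(x)=\|x\|^{-(p-1)/2}\zeta_0(\|x\|)$. Let $\mathbb B$ be the unit ball.

**Lemma 5.** Fix $\eta\in(0,1]$ and $Q>0$. Consider scalar NNs $u$ with at most $n^{p-\eta}$ units, $R(u)\le n^Q$, and $|u|\le5$ on $\mathbb B$. Uniformly over such $u$,

$$\int_{\mathbb B}u(x)\,\Omega(x)\,e^{in\|x\|}\,dx\to0\qquad(n\to\infty).$$

*Proof.* We construct a test function that is close to a multiple of $\Omega e^{in\|x\|}$ and almost orthogonal to every unit of $u$. Call a quantity *negligible* if it is $O(n^{-l})$ for every $l$, uniformly in $u$.

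Put $\lambda=n^{\eta/(4p)}$ and $\delta=\lambda^2/n$. Write each unit with $b_t\ne0$ as $\sigma(\|b_t\|(w_t^\top x-z_t))$. Mollifying an indicator gives a function $\vartheta:\mathbb R^{p+1}\to[0,1]$ such that

- $\vartheta=0$ within distance $\delta$ of any of the points $\pm(w_t,z_t)$;
- $\vartheta=1$ at distance at least $3\delta$ from all these points;
- its derivatives of order $l$ are $O(\delta^{-l})$.

Let $\zeta(w,z)=\zeta_0(z)\vartheta(w,z)$. Then

$$\|\zeta-\zeta_0\|_{L^2(\mathbb S\times\mathbb R)}^2\lesssim n^{p-\eta}\delta^p=n^{-\eta/2}.$$

Put $Y(w,z)=\zeta(w,z)e^{inz}$, and let $\hat Y$ be its Fourier transform in $z$. Fix $\chi_1\in C_c^\infty((1/2,2))$ equal to 1 near 1. Define a Schwartz function $W$ on $\mathbb R^p$ by

$$\hat W(\tau w)=\tau^{-(p-1)/2}\chi_1(\tau/n)\,\hat Y(w,\tau)\qquad(\tau>0,\ w\in\mathbb S).$$

Define $W_0$ in the same way with $\zeta_0$ in place of $\zeta$.

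**Step 1: inside the ball.** Plancherel's theorem gives $\|W-W_0\|_{L^2}\lesssim n^{-\eta/4}$. The standard Bessel estimate states that, for $t=\|\xi\|>0$,

$$\int_{\mathbb S}e^{iw^\top\xi}dw=c_p\,t^{-(p-1)/2}\cos\big(t-\tfrac{(p-1)\pi}4\big)+O(t^{-(p+1)/2}),$$

with $c_p>0$ and no remainder when $p=1$. Insert it into

$$W_0(x)=(2\pi)^{-p}\int_0^\infty\tau^{(p-1)/2}\chi_1(\tau/n)\,\hat\zeta_0(\tau-n)\int_{\mathbb S}e^{i\tau w^\top x}dw\,d\tau.$$

The remainder contributes $O(n^{-1}\|x\|^{-(p+1)/2})$, which is integrable on $\mathbb B$ for $p\ge2$. In the main term, removing $\chi_1$ and integrating over all real $\tau$ changes the $\tau$-integral negligibly. Fourier inversion and $\zeta_0(-\|x\|)=0$ now give a constant $c'\ne0$ such that

$$\|W-c'\,\Omega\,e^{in\|x\|}\|_{L^1(\mathbb B)}\to0.\tag{13}$$

**Step 2: outside the ball.** For a fixed Schwartz function $k_1$, Fourier inversion gives

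$$W(x)=n^{(p-1)/2}\int_{\mathbb R}k_1(t)\int_{\mathbb S}\zeta(w,w^\top x-t/n)\,e^{inw^\top x}\,dw\,dt.$$

Let $\|x\|\ge1$. The range $|t|>n/8$ contributes negligibly. For $|t|\le n/8$, the inner integrand is supported where $|w^\top x|\le7/8$. This set is empty if $p=1$.

If $p\ge2$, the spherical gradient of $w^\top x/\|x\|$ is bounded away from zero on that set. The derivatives of order $l$ of the amplitude are $O((\|x\|/\delta)^l)$. Integrating by parts $l$ times bounds the inner integral by

$$C_l(n\|x\|)^{-l}(\|x\|/\delta)^l=C_l\lambda^{-2l}.$$

Thus $\sup_{\|x\|\ge1}|W(x)|$ is negligible.

Since $n\delta\ge1$, the derivatives of $\hat W$ of each order are bounded uniformly in $n$. Its support has volume $O(n^p)$, so also $|W(x)|\le C_ln^p\|x\|^{-l}$. The geometric mean of the two bounds shows that $\int_{\|x\|\ge1}\|x\||W(x)|\,dx$ is negligible. As $|u(x)|\le5+n^Q\|x\|$, the integral $\int_{\|x\|\ge1}uW$ is negligible.

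**Step 3: each unit.** Constant units integrate to zero against $W$, because $\hat W(0)=0$. Fix a nonconstant unit with parameters $b,w,z_t$, and define $\Xi$ by $\hat\Xi(\tau)=-\hat W(\tau w)/\tau^2$. By the Fourier slice identity, $\Xi''(z)$ is the integral of $W$ over the hyperplane $w^\top x=z$. Two integrations by parts give

$$\int\sigma(\|b\|(w^\top x-z_t))\,W(x)\,dx=\|b\|\int\Xi\big(z_t+v/\|b\|\big)\,\sigma''(dv).\tag{14}$$

Separating positive and negative frequencies gives, for a fixed Schwartz function $k_2$,

$$\Xi(z)=n^{-\kappa}\int k_2(v)\big(Y(w,z-v/n)+Y(-w,-z-v/n)\big)\,dv.$$

Hence $\Xi$ is bounded. It is negligible for $|z-z_t|\le\delta/2$, since the integrand then vanishes for $|v|\le\lambda^2/2$. The integral on the right of (14) is negligible in each of the following cases.

- For ReLU, $\sigma''$ is the point mass at 0.
- For the sigmoid with $\|b\|\ge n/\lambda$, the range $|v|\le\lambda/2$ has $|v|/\|b\|\le\delta/2$. The remaining range has $|\sigma''|$-mass $O(e^{-\lambda/2})$.
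- For the sigmoid with $\|b\|<n/\lambda$, the function $\hat\Xi$ is supported in $|\tau|\ge n/2$ and has bounded $L^1$ norm. The integral is therefore at most $C\sup_{|\xi|\ge\lambda/2}|\widehat{\sigma''}(\xi)|$, and $\sigma''$ is a Schwartz function.

Summing over the units and using $R(u)\le n^Q$, we find that $\int_{\mathbb R^p}uW$ is negligible. Step 2, (13) and the bound $|u|\le5$ on $\mathbb B$ prove the lemma. ∎

**Proof of Theorem 4(b).** By (11), one of the examples in C.2 has $n\asymp\varepsilon^{-1/\gamma}$. Let $F$ be an $\varepsilon$-fit for it with $T$ units and $R(F)\le\varepsilon^{-Q}$. The scalar NN $u$ in (12) has $R(u)\le n^{Q'}$ for a fixed $Q'$.

By periodic averaging,

$$\int P(n\|x\|)\,\Omega(x)\,e^{in\|x\|}\,dx\to P_1\int\Omega.$$

Together with (12), this gives $\big|\int u\,\Omega\,e^{in\|x\|}\big|\ge\frac14|P_1|\int\Omega$ for large $n$. Apply Lemma 5 with $\eta'=\min\{1,\gamma\eta/2\}$. It forces $T+1>n^{p-\eta'}$, and hence $T\ge\varepsilon^{-p/\gamma+\eta}$ for all sufficiently small $\varepsilon$. ∎
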